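# On the Nonexistence of Polynomially Bounded Lyapunov Functions for High-Dimensional Hegselmann–Krause Dynamics in $\ell_p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equal-neighbor consensus algorithm in which two agents are neighbors when their opinions are within unit distance. For the Euclidean distance, a truncated quadratic Lyapunov function shows that $n$ agents stop within $O(n^4)$ steps. We prove that in one fixed, very large dimension, and for every $p\in[1,\infty]$ other than 2, the $\ell_p$ version can run for $\exp(n^c)$ steps. It has no polynomially bounded Lyapunov function that controls the squared motion, and its outcome is PSPACE-hard to predict. The same holds, in a fixed large dimension, for certain norms arbitrarily close to the Euclidean one.

## I. Introduction

In the equal-neighbor consensus algorithm, each agent repeatedly replaces its opinion by the unweighted average of its own opinion and those of its neighbors. Olshevsky and Tsitsiklis [1] proved that this algorithm has no quadratic Lyapunov function when the undirected neighbor graph may switch arbitrarily. One of their motives was the convergence time, which is now known to be exponential under such switching [2].

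In many applications the graph is produced by the agents themselves. The standard example is the Hegselmann–Krause model [3], where agents with nearby opinions are neighbors. If distance is Euclidean, a quadratic Lyapunov function reappears in truncated form, and the convergence time is polynomial. We ask whether this is due to the feedback from opinions to graph, or to the fact that the distance is itself quadratic.

We show that the feedback is not enough. In a sufficiently large fixed dimension, $p=2$ is the only exponent for which the $\ell_p$ model stops in polynomial time. For every other exponent, identical agents, with no adversary, can carry out any polynomial-space computation.

Section II states the model and reviews earlier work. Section III gives the main theorem and its proof. Section IV discusses conditions under which polynomial bounds survive.

## II. The Bounded-Confidence Algorithm

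Fix a norm $\|\cdot\|$ on $\mathbb R^D$, and write $|\cdot|$ for the Euclidean norm. Agents $1,\dots,n$ hold opinions $x_i(t)\in\mathbb R^D$ and update them by
$$x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),\qquad N_i(t)=\{j:\|x_i(t)-x_j(t)\|\le1\}.$$
We write $a_{ij}(t)$ for the coefficients of this update. For every norm, the opinions stop changing after finitely many steps (see [4, Section 4.2]). This number of steps is the *freezing time*.

**Theorem 1** ([5], [6], [7]). *For the Euclidean norm, the function $E(x)=\sum_{i,j}\min\{|x_i-x_j|^2,1\}$ decreases at each step by at least $4\sum_i|x_i(t+1)-x_i(t)|^2$. The freezing time is $O(n^4)$ in every dimension.*

The function is due to Roozbehani, Megretski and Frazzoli [5]. The first polynomial bound in general dimension is in [6], and the exponent 4 is Martinsson's [7]. The largest published lower bound that we know of is cubic [8].

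The closest earlier work is by Proskurnikov and Zabarianska [9]. For every $p\ne2$ and every dimension at least 3, they show that one agent can cycle forever among four *stubborn* agents, which never move. We also use nearly motionless agents to drive others around cycles. Our model, however, has no stubborn agents. A large cluster can imitate one, but every visit displaces it, and the main difficulty is to cancel these displacements for an exponentially long time. Computation has previously been embedded in opinion models with directed influence [10], [11]. Here all influence is mutual and all agents follow the same rule.

## III. The Example

We first isolate the properties of $E$ that matter.

**Definition 2.** A function $Q$ of $n$ opinions belongs to $\mathcal Q_n(B)$ if $0\le Q\le B$ and, along every trajectory,
$$Q(x(t))-Q(x(t+1))\ge\sum_i\|x_i(t+1)-x_i(t)\|^2.$$

No regularity is required. In the Euclidean case, $E/4\in\mathcal Q_n(n^2/4)$. The *prediction problem* asks, given rational initial opinions, whether a specified coordinate of a specified agent's final opinion exceeds a given rational number.

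**Theorem 3.** *There are absolute constants $D$ and $c>0$ such that the following hold for the $\ell_p$ norm on $\mathbb R^D$, for every $p\in[1,\infty]\setminus\{2\}$.*

*(a) For $n\ge n_0(p)$, some initial profile has freezing time at least $\exp(n^c)$. This persists if each initial opinion is moved by at most a constant $\sigma(p)>0$.*

*(b) For $n\ge n_0(p)$, the class $\mathcal Q_n(\exp(n^c))$ is empty.*

*(c) The prediction problem is PSPACE-hard.*

*Moreover, there is an absolute constant $d$ such that, for every $\eta>0$, statements (a)–(c) hold for some norm on $\mathbb R^d$ that is within a factor $1+\eta$ of the Euclidean norm and whose fourth power is a polynomial. Here $n_0$ and $\sigma$ depend on the norm.*

The proof uses two sorts of clusters. Light clusters, called *tokens*, make tiny moves around points of $\mathbb Z^d$. Heavy clusters, called *guides*, lie almost exactly at the confidence radius from them. A small quartic perturbation of the Euclidean norm decides which guides a token sees from each of its positions, and hence where it goes next. Such perturbations are available inside $\ell_p$ when $p\ne2$. Each guide is pulled by two tokens from opposite sides, and the pulls cancel over time. Activity decays exponentially away from the center, so the boundary of the construction is never disturbed.

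### A. A network of tokens

Let $d$ be a large constant. A *direction* is a vector $\pm e_k\in\mathbb R^d$. Each *cell* $z\in\mathbb Z^d$ contains the following tokens:

- one *hub*, of level 0;
- for each direction $\nu$ and each $j\in\{1,2\}$, a *channel*, made of four chains of five *relays* with levels $1,\dots,5$.

This channel leads from the hub of $z$ to *port* $j$ of the hub of $z+\nu$. It is designated open or closed. The *role* of a token is its place in the above list, regardless of its cell.

Each token runs through a cyclic program of labels:
$$\begin{aligned}\text{relay of level }i:&\quad \mathsf W_i,\ \mathsf P,\ \mathsf I_1,\ \mathsf A,\ \mathsf E,\ \mathsf I_2,\ \mathsf X;\\ \text{hub}:&\quad \mathsf H_1,\ \mathsf R_1,\ [\mathsf H_2,\ \mathsf R_2,]\ \mathsf A,\ \mathsf E,\ \mathsf I_1,\dots,\mathsf I_k,\ \mathsf C.\end{aligned}$$
Here $\mathsf X=\mathsf R_j$ for a level-5 relay of an open channel to port $j$, and $\mathsf X=\mathsf C$ otherwise. The bracket is optional, and $2\le k\le80$. Both choices may depend on the cell.

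The labels $\mathsf W_i,\mathsf H_j$ are *waiting*, and $\mathsf R_j,\mathsf I_k,\mathsf C$ are *ordinary*. A *station* is a token together with a label of its program.

A token advances one label per step, except that it stays at a waiting label until it is *called*. A waiting relay is called when its predecessor on the chain is at $\mathsf C$. (The predecessor of a level-1 relay is its hub.) A hub at $\mathsf H_j$ is called when the four level-5 relays of a channel to its port $j$ are at $\mathsf R_j$.

We say that a hub *fires* when it is at $\mathsf C$. All relays start out waiting. A hub's cycle takes at least seven steps, so relays never miss a call. Thus each firing delivers a pulse through every open outgoing channel 30 steps later. The pulse is accepted if the receiving hub is waiting at that port, and is lost otherwise.

An *instance* consists of a state $s_0\in\{0,1\}^m$ and Boolean circuits for a map $F:\{0,1\}^m\to\{0,1\}^m$ and for two predicates, halt and accept. It is promised that the orbit of $s_0$ reaches a halting state. Let $T\le2^m$ be the number of states up to and including the first such state. Deciding whether that state is accepting is PSPACE-hard, since $F$ can be one step of a polynomial-space Turing machine. Below, "polynomial" refers to the size of the instance.

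Given integers $q\ge3$ and $R$, define
$$\lambda(z)=\max\{\|z\|_1-R,0\},\qquad f_z=2^{-\lfloor\lambda(z)/q\rfloor}.$$
A cell is a *divider* if $\lambda(z)$ is a positive multiple of $q$.

**Lemma 4.** *Fix $q$. For each instance, one can choose a polynomial $R$, and programs, open channels and initial labels computable in polynomial time for each cell, so that:*

*(i) Some token changes label in at least $T$ different steps. Eventually all tokens wait forever. A designated hub ends at $\mathsf H_2$ if the instance accepts, and at $\mathsf H_1$ otherwise.*

*(ii) Tokens with $\lambda(z)>(m+1)q$ always wait.*

*(iii) There are a function $X(t)$ and a polynomial $\Lambda\geq 1$ such that every non-waiting station of every cell $z$ is occupied $f_zX(t)\pm\Lambda$ times before time $t$.*

*(iv) No hub is called through two channels at once. Every open channel into $z$ comes from a cell $z'$ with $\lambda(z')=\max\{\lambda(z)-1,0\}$.*

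**Proof.** We encode bits by delays, as in race logic [12]. Use a layered circuit of copy, OR and NOT gates, with fan-out at most two and an extra state bit that is constantly 1. The first layer consists of copy gates. Add a last layer of *stop* gates, one per state bit, wired back to the first layer. One passage around the circuit is a *round*.

In each round a gate has a time slot $t_0$. A copy gate is a one-port hub. Every other gate is a two-port hub with input bits $a,b$. It receives a pulse at port 1 at time $t_0-2+a$, so it reaches $\mathsf H_2$ at time $t_0+a$. It receives a pulse at port 2 at time $t_0+b$.

- For OR, another wire delivers a pulse to port 2 at $t_0+b+1$. Acceptance occurs at $t_0+\max\{a,b\}$.
- For NOT, take $a=1$ and deliver the additional pulse at $t_0+b+2$. Acceptance occurs at $t_0+1+\neg b$.
- A stop gate has no additional pulse. It passes $b$ if $a=0$, and remains at $\mathsf H_2$ if $(a,b)=(1,0)$.

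Give the stop gates the inputs $a=\text{halt}$ and $b=(\text{new state bit})\wedge\neg\text{halt}$. Then all circulating pulses die in round $T$. The designated hub is one more stop gate, with $a=\text{halt}\wedge\text{accept}$ and $b=0$.

Place the gates far apart on a line in $\mathbb Z^d$. Route the wires as disjoint paths of one-port hubs, each at its own height. Using detours in an unused coordinate, give every wire between $L$ and $2L$ interior cells, for a polynomial $L\ge100$. Each such cell contributes an adjustable delay $k+34\in[36,114]$, so a wire can realize any delay in $[72L,114L]$. We can therefore put consecutive layers $80L$ steps apart, with the offsets required above. Start each first-layer hub at $\mathsf C$ or one label earlier, according to its bit, and all other hubs at $\mathsf H_1$.

Choose $R$ so that the circuit lies in $\{\lambda=0\}$. Give every other cell a neighboring parent. Inside this ball, use a spanning forest rooted at the circuit. Outside, use a neighbor of smaller $\ell_1$ norm. A divider has two ports and both channels from its parent open, so it fires on every second pulse. The remaining cells have one port, fed by the parent.

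Pulses from a parent are far enough apart that every firing of the parent advances its child. Hence the $i$th firing of $z$ follows the $(i/f_z)$th firing of its root, after a delay proportional to its depth. Since $T\le2^m$, this gives (ii). It also gives (iii), with $X(t)$ the number of rounds begun by time $t$. Properties (i) and (iv) hold by construction. ∎

### B. Sites

A *link* is a vector with exactly three nonzero entries, each $\pm1$. Take a $3\times3$ array $(w_{ab})$ of directions on nine distinct coordinates. Let $u_1,u_3,u_5$ be its row sums and $u_2,u_4,u_6$ its negated column sums. These six links form a *closed hexagon*, with sum 0. Adding $2w_{21}$ to $u_2$ gives a *hexagon toward* $\nu=w_{21}$. Its sum is $2\nu$, and only $u_2,u_3$ involve the coordinate of $\nu$.

Let $r=91$, the number of labels other than $\mathsf P,\mathsf E$. For each *frame* $\beta\in\{1,2\}$, reserve a separate set $Y_\beta$ of coordinates. It consists of $2r$ *color coordinates* and, for each *color* $\chi\in\{0,1\}^{2r}$, another $r$ coordinates spanning a *motion space* $V_{\beta,\chi}$.

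A *type* consists of a frame $\beta$, a level, an integer $s\in[-3,3]$, a color $\chi$, a parity $\pi=\pm1$, and a non-waiting label. The number of types does not depend on $d$. We use four classes of *blocks* of links.

1. For each pair $(\nu,j)$, one block consisting of four hexagons toward $\nu$, indexed by $k\in\mathbb Z_4$. Take directions $e_{kl}=-e_{lk}$, $k\ne l$, on six coordinates. The third column of hexagon $k$ consists of the three $e_{kl}$, with $w_{23}=e_{k,k+1}$. The hexagons share no coordinates besides these and that of $\nu$. Their four links $u_6$ sum to zero.
2. For each type with an ordinary label and each direction $\nu\notin V_{\beta,\chi}$, a hexagon toward $\nu$.
3. For each type with label $\mathsf P$ or $\mathsf E$ and each direction $\nu\notin V_{\beta,\chi}$ supported in $Y_\beta$, a hexagon toward $\nu$.
4. For each type with label $\mathsf A$ and $\pi=1$, a closed hexagon.

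The coordinates of a block other than that of $\nu$ are *auxiliary*. For classes 3 and 4, use new, distinct auxiliary coordinates, and let $Z_\beta$ consist of $Y_\beta$ together with those of frame $\beta$. Its size does not depend on $d$.

For classes 1 and 2, choose auxiliary coordinates outside $Z_1\cup Z_2$ so that the block–coordinate incidence graph has no cycle of length at most 8. This can be done one coordinate at a time, starting from the forest of incidences already specified. There are $O(d)$ incidences in all, so at least half of the coordinates have degree below a fixed constant, and we choose among these. All degrees stay bounded, so only $O(1)$ coordinates lie within distance 7 of the current block. For large $d$ a choice always remains. Fix such a $d$.

By construction,
$$\text{the supports of two distinct links share at most one coordinate.}\tag{1}$$

The *site* of the hub of cell $z$ is $2z$. The site of a level-$i$ relay is $2z+u_1+\dots+u_i$, using the hexagon of its chain. The attributes of a token are as follows.

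- Its frame is 1, except for relays of levels 1, 2, 3 in channels whose direction lies in $Z_1$, which have frame 2.
- Its integer $s$ is the sum of the entries of its incoming link $u_i$, which is odd. A hub has $s=0$.
- Its *address* is $z+\nu$ if it has level 5, and $z$ otherwise.
- Its color is its address modulo 2 on the color coordinates of its frame.
- Its parity is $(-1)^b$, where $b$ is the sum of its address over the diagonal coordinates of all closed hexagons of its frame.

Every non-waiting station now has a type. For each link $u$ in the blocks of that type, put a *guide* at the token's site plus $u$. The guide's *near end* is this station. Its *far end* is the $\mathsf A$-station of the token with the same role in cell $z+u$. The guide's site is the midpoint of the sites of its ends.

The following facts are immediate from these choices.

- A channel link vanishes on $Z_\beta$, for the frames $\beta$ of both tokens it joins.
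- A guide's link vanishes on the motion spaces of both ends.
- Links of class 3 are supported in $Z_\beta$ and preserve parity.
- Links of class 4 preserve color and reverse parity. Thus each $\mathsf A$-station is an end of exactly six class-4 guides.

We call tokens and guides *objects*.

**Lemma 5.** *The sites of two distinct objects are at Euclidean distance at least 2, except possibly for a guide and a token with the role of its ends, or for two tokens whose roles are consecutive on a chain. In these cases, a difference shorter than 2 equals the corresponding link up to the signs of its entries.*

**Proof.** Modulo 2, the difference is a sum of at most two partial sums of channel hexagons and at most two guide links. Group these terms by block, and call the number of odd entries the *weight*.

A sum of $1,2,3,4,5$ consecutive links of a hexagon has weight $3,4,5,4,3$, respectively. Partial sums from different hexagons of one channel share at most one odd coordinate, unless both have level 2, when they have weight 4 and share at most two. Hence a channel block contributes weight 0 for equal roles, 3 for consecutive roles, and at least 4 otherwise. The hub is consecutive to levels 1 and 5. Any other block contributes 0 for equal links, 3 for one link, and at least 4 for two distinct links.

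Suppose $k\ge2$ blocks contribute. As $k\le4$, they form a forest in the incidence graph, so at most $2(k-1)$ of their incidences involve shared coordinates. The total weight is at least $3k-2(k-1)\ge4$. If no block contributes, the difference is a nonzero element of $2\mathbb Z^d$.

It remains to consider one block of weight 3. This gives the listed cases, because consecutive roles have different levels and therefore no guide link in common. ∎

### C. Positions and the norm

We use small rational constants $\gamma\le\delta$ and a large integer $K$, and put
$$\omega=\frac1{K+1},\qquad h=\frac\omega\gamma.$$
In this subsection, constants in $O(\delta)$ and $O(\omega)$ depend only on $d$. Those in $O(h)$ and $O(h^2)$ are independent of $K$.

Assign distinct basis vectors $v_\ell\in\mathbb R^r$ to the labels $\ell\ne\mathsf P,\mathsf E$. The *label vector* $v$ of a station is $v_\ell$, placed in the token's motion space, with three conventions: $\mathsf A$ has vector $\pi v_{\mathsf A}$, $\mathsf E$ has vector 0, and $\mathsf P$ has the vector of the preceding $\mathsf W_i$.

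Let $\phi_1,\dots,\phi_{2r}$ list the vectors $\pm v_\ell$. The *offset* of a token is
$$y_{\beta,\chi}=\sum_{k}(\phi_k\text{ placed in }V_{\beta,\chi\oplus k}),$$
where $\chi\oplus k$ is $\chi$ with bit $k$ flipped.

The *ideal position* of a station is its site plus
$$\xi=hy_{\beta,\chi}+h\delta v+e.$$
The correction $e$ is zero except in three cases.

- At $\mathsf P$, $e=\omega(x_{\mathsf C}-x_{\mathsf W})$, where $x_{\mathsf C}$ and $x_{\mathsf W}$ are the ideal positions of the calling and waiting stations. Thus $e=-\omega u_i+O(h^2)$.
- At a relay's $\mathsf I_1$, $e$ is half the correction at $\mathsf P$, with the coordinates in $Y_\beta$ set to zero.
- At a hub's $\mathsf R_j$, $e=\frac{\kappa}{\kappa+4K^5}h\delta(v_{\mathsf H_j}-v_{\mathsf R_j})$, placed in its motion space. Here $\kappa=2$ for dividers and $\kappa=1$ otherwise.

Always $e=O(\omega)$. The ideal position of a guide is the midpoint of those of its ends.

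**Lemma 6.** *Let $\delta$ be small enough and $K$ large enough. For a station with an ordinary label, average the ideal guide positions over each of its hexagons. The ideal position of the next station lies in the interior of the convex hull of these averages. For $\mathsf P$ and $\mathsf E$, the same holds after projection onto the coordinates $Y_\beta$.*

**Proof.** Measure positions from the token's site plus $hy_{\beta,\chi}$, and divide the coordinates of its motion space by $h$. The next station is then at $O(\delta)+O(h)$.

Up to the same error, the hexagon toward $\nu$ has average $\nu/3$ if $\nu$ is not along a color coordinate of frame $\beta$. If $\nu$ is along the $k$th color coordinate, two of the six far ends have color $\chi\oplus k$, and the average is $\nu/3+\phi_k/6$.

Averaging over $\pm\nu$ shows that the hull of these limiting points contains all $\pm v_\ell/6$. It therefore also contains $\nu/6$ for all the directions in question. So 0 is interior to it, and interiority survives small perturbations. ∎

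Fix such a $\delta$. We say that two objects are *in contact* in either of two cases:

- they are a guide and a token occupying one of its ends;
- they are successive tokens on a chain, the first at the label that calls the second, and the second at the corresponding waiting label or at $\mathsf P$.

**Lemma 7.** *There is an absolute constant $D$ with the following property. For every $p\ne2$, one can choose $\gamma$, $K$, $\sigma>0$ and a rational injective linear map $\Phi:\mathbb R^d\to\mathbb R^D$ such that the difference $x$ of the ideal positions of any two distinct objects satisfies*
$$\|\Phi x\|_p<1-8\sigma\ \text{ if they are in contact},\qquad \|\Phi x\|_p>1+8\sigma\ \text{ otherwise}.$$

**Proof.** Assume first that $p<\infty$.

*Step 1: a vector $g_u$ for each link.* For a guide link, let $v$ and $v'$ be the label vectors of its near and far ends. These are determined by $u$. Put
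$$g_u=\begin{cases}-v'&\text{if the near label is }\mathsf A,\\ -\Sigma-2v'&\text{if it is }\mathsf E,\\ 2v-v'&\text{otherwise},\end{cases}$$
where $\Sigma$ is the sum of the $r$ possible nonzero label vectors of the near token. Then $\langle g_u,\cdot\rangle$ is maximized at $v$ among the near token's label vectors, and minimized at $v'$ among the far token's, with gaps of at least 1. For $\mathsf A$ this uses the reversal of parity, and for $\mathsf E$ its preservation.

If the near label is $\mathsf P$, also subtract from $g_u$ the indicator vector of the complement of $Z_\beta$, divided by $s$. The gaps are unchanged. For the relay's incoming link $u_i$ we now have
$$\langle u,u_i\rangle=0,\qquad\langle g_u,u_i\rangle=-1.\tag{2}$$

For a channel link with calling label $\mathsf X$ and waiting label $\mathsf W$, place a copy of $v_{\mathsf X}-v_{\mathsf W}$ in every motion space of the frames of its two tokens. Let $g_u$ be the sum. Since $\sum_k\phi_k=0$, it is orthogonal to all offsets.

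In every case, $g_u$ and $u$ have disjoint supports.

*Step 2: a norm.* For numbers $\tau_u$ to be chosen, with $|h\tau_u|\le1$, define
$$H(x)=\sum_u\Big(\prod_{k:u_k\ne0}u_kx_k\Big)\big\langle g_u-(1+h\tau_u)u,\;x\big\rangle,\qquad N(x)^p=|x|^p+\varepsilon|x|^{p-4}H(x).$$
On the unit sphere, the quartic $H$ is a sum $S_0+S_2+S_4$ of spherical harmonics. The Funk–Hecke formula [13] gives, for unit $x$,
$$\int|\langle\theta,x\rangle|^pS_k(\theta)\,d\theta=c_kS_k(x),\qquad \frac{c_2}{c_0}=\frac p{p+d},\qquad\frac{c_4}{c_0}=\frac{p(p-2)}{(p+d)(p+d+2)}.$$
**This is the only place where $p\ne2$ is used.** It follows that
$$N(x)^p=\int|\langle\theta,x\rangle|^p\Big(\frac1{c_0}+\varepsilon\sum_k\frac{S_k(\theta)}{c_k}\Big)d\theta.\tag{3}$$
Fix $\varepsilon\in(0,1)$ so small that, for all admissible $h\tau_u$, the density in (3) is positive and $0.99|x|\le N(x)\le1.01|x|$. Then $N$ is a norm. Our confidence radius will be $\rho=\sqrt3(1-\varepsilon/3)^{1/p}$.

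*Step 3: the contacts.* For small $h$, objects with sites at distance at least 2 have $N>1.9>\rho$. If the site difference is a sign variant of a link $u$ other than $\pm u$, then $H=1+O(h)$ by (1), so $N>\sqrt3>\rho$.

By Lemma 5, only differences $\pm(u+\zeta)$ with $\zeta=O(h)$ remain. By (1), the terms of $H$ from other links are $O(h^2)$ there. Expansion gives
$$3\log\frac{N(u+\zeta)}\rho=\langle n_u,\zeta\rangle-ht_u+O(h^2),\tag{4}$$
where $\varepsilon'=\varepsilon/(p(3-\varepsilon))$, $n_u=u+\varepsilon'g_u$, and $t_u=3\varepsilon'\tau_u$ is at our disposal. Choose $\gamma$ so small that the $O(\omega)$ terms below total less than $\varepsilon'h\delta/4$.

Consider a guide whose ends have displacements $\xi,\xi'$. For the near token at displacement $\xi_1$, and the far token at displacement $\xi_1'$, we have respectively
$$\zeta=\tfrac12(\xi'-\xi)+(\xi-\xi_1),\qquad \zeta=\tfrac12(\xi'-\xi)+(\xi_1'-\xi').$$
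The first summand contributes $hb_u+O(\omega)$ to $\langle n_u,\zeta\rangle$, where $b_u$ is the same for all guides with link $u$ and does not depend on $K$. The second contributes 0 at the end itself, and at least $\varepsilon'h\delta-O(\omega)$ at a station with a different label vector. If the near label is not $\mathsf P$, take $t_u=b_u+\varepsilon'\delta/2$.

If it is $\mathsf P$, we must also exclude $\mathsf W_i$. By (2), the first contribution is $h(b_u-\varepsilon'\gamma/2)+O(h^2)$, and the second is $h\varepsilon'\gamma+O(h^2)$ at $\mathsf W_i$. Take $t_u=b_u$.

For a channel link, let $v$ and $v'$ be the label vectors of the tokens at its tail and head. Then
$$\langle n_u,\zeta\rangle=\varepsilon'h\delta\langle g_u,v'-v\rangle+O(\omega).$$
The inner product on the right is $-2$ in case of contact, and at least $-1$ otherwise. This includes pairs at difference $u$ with the two roles interchanged, since the calling role never uses the other role's waiting label. Take $t_u=-\frac32\varepsilon'\delta$.

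The $\tau_u$ do not depend on $K$. For large $K$, (4) gives $N<\rho$ for contacts and $N>\rho$ for all other pairs.

*Step 4: passage to $\ell_p$.* We use a standard Carathéodory argument (cf. [14]). Let $\mathcal X$ consist of the ideal differences of objects with site distance $\sqrt3$, together with a fixed $0.01$-net of the unit sphere. Its size is bounded in terms of $d$ alone.

By (3) and Carathéodory's theorem, a positive measure with at most $|\mathcal X|+1$ atoms reproduces $N^p$ on $\mathcal X$. This gives a linear map $\Psi$ into $\mathbb R^D$, with $D$ absolute, such that $\|\Psi x\|_p=N(x)$ on $\mathcal X$. For $p=\infty$, construct $N$ with exponent 4, and take as coordinates of $\Psi$ its supporting functionals at the points of $\mathcal X$.

The net ensures $\|\Psi x\|_p\ge0.97|x|$ everywhere, which handles all remaining pairs. Thus $\Psi/\rho$ satisfies the required inequalities with a uniform margin. A close rational approximation gives $\Phi$. ∎

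From now on, identify $\mathbb R^d$ with its image under $\Phi$. Decrease $\sigma$ so that $\sigma<0.01$ and distinct stations of a token differ by more than $16\sigma$ in some coordinate. Constants may now depend on $p$, but not on the instance.

### D. Masses

The *mass* of an object is its number of agents. Give a level-$i$ token in cell $z$ the mass $K^i\mu_z$, where
$$\mu_z=2q-(\lambda(z)\bmod q).$$
The *activity* $\alpha_z=\mu_zf_z$ changes by a factor $1+O(1/q)$ between neighboring cells. This holds at dividers too, where the frequency halves and the mass nearly doubles.

We adjust the ideal positions to *nominal* positions $\bar x$. A guide $G$ with ends $S,S'$ in cells $z,z'$ has
$$\bar x_G=\frac{\alpha_z\bar x_S+\alpha_{z'}\bar x_{S'}}{\alpha_z+\alpha_{z'}}.\tag{5}$$
Stations keep their ideal positions, with three exceptions, defined in the following order.

1. An $\mathsf E$-station is at the average of the six class-4 guides of the preceding $\mathsf A$-station.
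2. A hub's $\mathsf R_j$ is at the mass-weighted average of its $\mathsf H_j$ and the four calling stations. The callers have the hub's frame and color, and their sites average to its site. By Lemma 4(iv), this position does not depend on which open channel calls.
3. The successor of $\mathsf P$ or $\mathsf E$ is at a positively weighted average of that station's guides. The weights are equal within each hexagon, and are chosen to match the successor's ideal position on $Y_\beta$.

Finally, give the guides of each ordinary station positive weights, summing to 1, whose average is exactly the next station. That station is never one of the exceptions.

Each nominal position is within $O(1/q)$ of the ideal one. In case 1, the closed hexagon sums to zero and the two $\mathsf A$-vectors cancel. In case 2, the ratio of the two cells' values of $\mu$ is $\kappa+O(1/q)$. In case 3, the links cancel outside $Y_\beta$, leaving half of the preceding correction. By Lemma 6, all the weights exist for large $q$.

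Fix such a $q$, with all these errors at most $\sigma$. There are now finitely many local configurations, so the weights can be taken from a finite table of positive rationals.

For a large integer $M$, give a guide of weight $w$ the mass $\lceil wM\rceil$, and a class-4 guide the mass $M^2$. Keep the tokens with $\lambda(z)\le(m+2)q$ and the guides between them. By Lemma 4(ii), every token that ever moves retains all of its guides.

### E. Proof of Theorem 3

Define a reference trajectory $\hat x(t)$. The agents of a token are at the nominal position of the station that it occupies in Lemma 4. The agents of a guide $G$ of mass $M_G$ are at
$$\hat x_G(t)=\bar x_G+\frac1{M_G}\sum_{S}m_S\,n_S(t)(\bar x_S-\bar x_G).$$
The sum is over its two ends, $m_S$ is the token's mass, and $n_S(t)$ counts occupations of $S$ before time $t$. By (5) and Lemma 4(iii), the terms containing $X(t)$ cancel. Hence, at all times,
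$$\|\hat x_G(t)-\bar x_G\|=O(\Lambda/M).\tag{6}$$

Start the actual algorithm with every agent within $\sigma$ of $\hat x_i(0)$. Averaging keeps all opinions in a Euclidean ball about 0 of some radius $R_1$, which is polynomial and independent of $M$. We prove by induction that
$$\|x_i(t)-\hat x_i(t)\|\le\sigma+\psi\,\big(R_1^2-|x_i(t)|^2\big),\qquad\psi=C\Lambda/M,\tag{7}$$
for a suitable constant $C$. Choose a polynomial $M$ so that $\psi R_1^2\le\sigma$ and the error in (6) is at most $\sigma$.

Suppose (7) holds at time $t$. Every agent is then within $4\sigma$ of its ideal position. By Lemma 7, its neighbors are exactly the agents of its own object and of the objects in contact with it. Put
$$r_i=\hat x_i(t+1)-\sum_ja_{ij}(t)\hat x_j(t),\qquad \operatorname{Var}_i=\sum_ja_{ij}(t)|x_j(t)-x_i(t+1)|^2.$$
We claim that $\|r_i\|\le\psi\operatorname{Var}_i$. Distinct objects are a constant distance apart, token masses are bounded, and each object has boundedly many contacts. There are three cases.

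- For an unvisited guide or a waiting token, $r_i=0$. If the token is being called, this follows from the definitions of $\mathsf P$ and $\mathsf R_j$.
- For a visited guide, (6) gives $\|r_i\|=O(\Lambda/(MM_G))$. A visiting token has weight $\Omega(1/M_G)$, so $\operatorname{Var}_i=\Omega(1/M_G)$.
- For a non-waiting token, the choice of masses and (6) give $\|r_i\|=O(\Lambda/M)$. At $\mathsf A$, we use that everything except the class-4 guides has relative weight $O(1/M)$. At least two guides have weights bounded below, so $\operatorname{Var}_i=\Omega(1)$.

This proves the claim for large enough $C$. Now use the identity
$$\sum_ja_{ij}(t)|x_j(t)|^2=|x_i(t+1)|^2+\operatorname{Var}_i.\tag{8}$$
Averaging (7) gives
$$\|x_i(t+1)-\hat x_i(t+1)\|\le\sigma+\psi\big(R_1^2-|x_i(t+1)|^2-\operatorname{Var}_i\big)+\|r_i\|,$$
which proves (7) at time $t+1$.

The actual algorithm therefore follows the token network forever. The initial profile is rational and computable in polynomial time. By Lemma 4(i), one coordinate of the designated hub's final opinion reveals whether the instance accepts. This proves (c).

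For (a) and (b), let the instance be an $m$-bit counter, with $T=2^m$. The number of agents is at most $C_pm^{C'}$, with $C'$ absolute. In each of at least $2^m$ steps, some agent moves by at least $8\sigma$. Thus the freezing time is at least $2^m$, and any $Q\in\mathcal Q_n(B)$ requires $B\ge64\sigma^22^m$. For a given large $n$, take the largest admissible $m$ and put the unused agents in one isolated cluster. This gives (a) and (b) for any $c<1/C'$.

For the last assertion, use the norm $N$ on $\mathbb R^d$ with $p=4$ and $\varepsilon$ as small as desired. Let $\Phi$ be multiplication by a rational number close to $1/\rho$. The rest of the proof is unchanged. ∎

## IV. Conditions for the Existence of Polynomial Bounds

The example needs both a non-quadratic distance and an update that does not conserve the sum of the opinions.

(a) If the norm comes from an inner product, Theorem 1 applies after a linear change of variables. So, in any fixed dimension at least $D$, the $\ell_p$ model has polynomial freezing time if and only if $p=2$. For $p=2$, prediction is also in P by exact simulation, since each step multiplies the common denominator by at most $n!$.

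(b) Suppose that the equal-neighbor weights are replaced by doubly stochastic ones with $a_{ii}\ge1/n$. As noted in [1], the sample variance $V$ is then a Lyapunov function. Summing (8) over $i$ gives
$$V(x(t))-V(x(t+1))=\sum_i\operatorname{Var}_i\ge\frac1n\sum_i|x_i(t+1)-x_i(t)|^2.$$
For any confidence norm, the total squared motion is therefore polynomial whenever the initial diameter is, as it is in our example.

The dimensions in Theorem 3 are enormous, and the exponent $c$ is correspondingly small. The theorem does not settle low dimensions, nor whether every non-Euclidean norm in high dimension behaves in the same way.
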